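\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\allowdisplaybreaks

\DeclareMathOperator{\clip}{clip}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vol}{\mathcal{V}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{One Cut for All Bipartite Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Spectral methods can locate bipartite communities, which are pairs of disjoint vertex sets that send most of their edges to each other.
These methods decide which side a vertex is on only after the number of communities has been chosen.
In a bipartite graph, on the other hand, the sides are known from the start, and what remains is the classical problem of finding sets with few outgoing edges.

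We show that the sides can be fixed from the start in every graph.
Each weighted graph has a cut such that deleting the uncut edges, while keeping the original degrees, changes every eigenvalue of the signless normalized Laplacian by at most an absolute constant factor.
The same cut works for all principal submatrices.
For each $\alpha<1/2$ the cut can be chosen so that the $\alpha$-th powers of the two matrices agree up to a constant in the positive semidefinite order, and this is impossible for $\alpha=1/2$.
Neither a maximum cut nor the signs of the extreme eigenvector will do, but for unweighted graphs a suitable cut can be computed with polynomially many operations.
\end{abstract}

\section{Introduction}

A community in a network is a group of vertices that has little contact with the rest of the network.
In some networks the interesting groups also have two sides, such as hubs and authorities, and most of the contact is between the sides.
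Yancey and Yancey \cite{YY} call these groups \emph{bipartite communities}.
To report one, an algorithm has to make two decisions: which vertices are members, and which side each member is on.
This paper is about whether the second decision can be made once, for the whole graph, before the first is considered.

Let $G=(V,E)$ be an undirected graph on $n$ vertices with positive edge weights $w_{uv}$, no loops, and no isolated vertices.
We write $A$ for the adjacency matrix, $d(u)=\sum_v w_{uv}$ for the degrees, and $D$ for the diagonal matrix of degrees.
The volume of a set is $\vol(S)=\sum_{u\in S}d(u)$, and $w(S,S')$ is the weight of the edges between disjoint sets $S$ and $S'$.
The \emph{conductance} of a nonempty set and the \emph{bipartite conductance} of two disjoint sets, not both empty, are
$$ \phi_G(S)=\frac{w(S,V-S)}{\vol(S)} \qquad\mbox{and}\qquad \tilde{\phi}_G(S,S')=1-\frac{2w(S,S')}{\vol(S\cup S')}. $$

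We give $\mathbb{R}^V$ the inner product $\langle f,g\rangle=\sum_u d(u)f(u)g(u)$, with norm $\|f\|$.
The normalized Laplacian $L=I-D^{-1}A$ and the signless normalized Laplacian $\tL=I+D^{-1}A$ are then self-adjoint, and conjugating by $D^{1/2}$ gives their familiar symmetric forms.
For self-adjoint $M$ and $M'$, we write $M\preceq M'$ if $\langle f,Mf\rangle\le\langle f,M'f\rangle$ for all $f$.
The $k$-th smallest eigenvalue of $M$ is $\lambda_k(M)$, and $M[U]$ is the principal submatrix on $U\subseteq V$.
We abbreviate $\lambda_k=\lambda_k(L)$ and $\tl_k=\lambda_k(\tL)=2-\lambda_{n+1-k}$.

Lee, Oveis Gharan, and Trevisan \cite{LGT} and Louis, Raghavendra, Tetali, and Vempala \cite{LRTV} showed that many small eigenvalues of $L$ yield many communities.
The optimal form of their results was recently proved by Li, who reports that Lau found it independently.

\begin{theorem}[Li \cite{Li}]\label{Li thm}
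There is a constant $C$ such that every weighted graph $G$ with positive degrees, loops allowed, contains for each $1\le k\le n$ disjoint nonempty sets $S_1,\ldots,S_k$ with $\phi_G(S_i)\le C\sqrt{\lambda_k\log(k+1)}$.
\end{theorem}

The small eigenvalues of $\tL$ play the same role for bipartite communities.
Trevisan \cite{T} found one community with $\tilde\phi_G\le(2\tl_1)^{1/2}$ (see also \cite{BJ}).
Liu \cite{L} found $k$ disjoint ones with $\tilde\phi_G=O(k^3\tl_k^{1/2})$, and Atay and Liu \cite{AL} extended this to signed graphs.
The dependence on $k$ was then improved as follows.

\begin{theorem}[Yancey and Yancey \cite{YY}]\label{YY thm}
For $2\le k\le n$ there are $k$ disjoint bipartite communities with $\tilde\phi_G=O(k^2\tl_k^{1/2})$, and there are $\lfloor k/4\rfloor$ disjoint bipartite communities with $\tilde\phi_G=O((\tl_k\log k)^{1/2})$.
\end{theorem}

In these results the sides are read off from the first $k$ eigenvectors, separately inside each community.
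Two vertices may be allies for one value of $k$ and opponents for the next.
This need not happen in a bipartite graph, where a classical community comes with its sides already drawn and is called a \emph{bicluster} \cite{KBCG}.
Yancey and Yancey take care to distinguish bipartite communities from biclusters.
However, their example showing that the factor $\sqrt{\log k}$ is necessary, the bipartite noisy hypercube, is a bipartite graph.
We ask whether the spectrum can tell the two problems apart at all.

To make this precise, fix a set $X\subseteq V$, which we call a \emph{cut}.
An edge is \emph{cut} if exactly one of its ends is in $X$, and it is \emph{uncut} otherwise.
Break each uncut edge into its two stubs, and let each stub end in a new leaf.
The resulting graph $G_X$ is bipartite, the vertices of $V$ keep their degrees, and every nonempty $T\subseteq V$ satisfies
\begin{equation}\label{bicluster}
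\phi_{G_X}(T)=\tilde\phi_G(T\cap X,\,T-X).
\end{equation}
So the biclusters of $G_X$ inside $V$ are exactly the bipartite communities of $G$ whose sides agree with $X$.
The matrix that governs them is
$$ \tL_X=I+D^{-1}A_X, $$
where $A_X$ is the adjacency matrix of the cut edges and $D$ is still the degree matrix of $G$.
Changing signs on $X$ conjugates $\tL_X$ to $I-D^{-1}A_X$, which is the principal submatrix on $V$ of the ordinary normalized Laplacian of $G_X$.

Every cut satisfies $\tL\preceq 2\tL_X$, so fixing the sides cannot lower an eigenvalue by much.
It can raise one enormously, since a cut that mislabels half of a community destroys that community.
A graph may have communities of very different strengths, overlapping and nested inside each other, and a good cut has to respect all of them at once.
Our main theorem says that such a cut always exists.

\begin{theorem}\label{main}
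For each $0<\alpha<1/2$ there is a constant $C_\alpha$ such that every graph $G$ has a cut $X$ with both of the following properties.\\
(A) $2^{-\alpha}\,\tL^{\alpha}\preceq \tL_X^{\alpha}\preceq C_\alpha\,\tL^{\alpha}$.\\
(B) For every $U\subseteq V$ and every $1\le k\le |U|$,
$$ \tfrac12\,\lambda_k(\tL[U])\le\lambda_k(\tL_X[U])\le C_\alpha\,\lambda_k(\tL[U]). $$
\end{theorem}

The constant does not depend on $n$, on $k$, or on the weights.
Part (A) controls eigenvectors as well as eigenvalues.
If a unit vector is a combination of eigenvectors of $\tL$ with eigenvalues at most $\lambda$, then its projection onto the eigenvectors of $\tL_X$ with eigenvalues above $t\lambda$ has squared norm at most $C_\alpha t^{-\alpha}$.
The theorem also holds for signed graphs, as we explain at the end of Section \ref{sub B}.

In the language of communities we obtain the following.

\begin{cor}\label{main cor}
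There is a constant $C$ such that every graph $G$ has a cut $X$ with both of the following properties.\\
(A) For every $1\le k\le n$ there are disjoint nonempty sets $T_1,\ldots,T_k$ with
$$ \tilde\phi_G(T_i\cap X,\,T_i-X)\le C\sqrt{\tl_k\log(k+1)}. $$
(B) For every bipartite community $S,S'$ there is a set $T\subseteq S\cup S'$ with $\vol(T)\ge\frac12\vol(S\cup S')$ and
$$ \tilde\phi_G(T\cap X,\,T-X)\le C\sqrt{\tilde\phi_G(S,S')}. $$
\end{cor}

Part (A) implies both bounds of Theorem \ref{YY thm}, with one labeling that serves every $k$.
Its dependence on $k$ is inherited from Theorem \ref{Li thm}, which we use as a black box and nowhere else.

We know of no earlier result that preserves the whole spectrum with one cut, but several results are related.
The eigenvalue $\tl_1$ alone is easily preserved by the signs of its eigenvector.
In the continuous setting this corresponds to slitting a domain along the nodal set of an Aharonov--Bohm ground state \cite{HHOO}.
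Berkolaiko, Canzani, Cox, and Marzuola \cite{BCCM} prove an analogue of the easy inequality in Theorem \ref{main}.B for partitions of a surface, and determine when equality holds.
Kondratiev, Maz'ya, and Shubin \cite{KMS} estimate the bottom of a magnetic spectrum by optimizing over gauges, which play the role of our cuts.
For graphs, Buhai, Hua, Steurer, and V\'ari-Kakas \cite{BHSV} compared the two ends of the spectrum, and Ding, Hu, Liu, and Zhou \cite{DHLZ} proved the sharp inequality $\lambda_k\le4\tl_k$.
That inequality cannot be reversed in general, as a complete graph shows.
Theorem \ref{main} supplies a classical Laplacian that is comparable to $\tL$ from both sides.
Since $L\preceq2(I-D^{-1}A_X)$, it also recovers $\lambda_k=O(\tl_k)$, with a much worse constant.

The exponent $1/2$ is familiar from analysis: the indicator of a half-space is a multiplier of the Sobolev space $H^\alpha$ exactly when $|\alpha|<1/2$ \cite{LM,St}.
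Theorem \ref{main}.A says that every graph has a cut that is as harmless as a hyperplane in this sense.
The next example shows that the range of $\alpha$ is sharp, and that the two obvious candidates for $X$ fail.

\begin{ex}[Odd cycles]\label{cycles}
(A) If $G$ is the unweighted cycle of odd length $n$ and $\tL_X^{1/2}\preceq C\tL^{1/2}$ for some cut $X$, then $C=\Omega(\log n)$.\\
(B) There are weighted odd cycles with one pendant edge in which every maximum cut $X$ has $\lambda_1(\tL_X)\ge\Omega(n)\tl_1$.
Graphs of the same shape show that the square root in Corollary \ref{main cor}.B cannot be improved for cuts with $\lambda_1(\tL_X)=O(\tl_1)$.\\
(C) There are weighted triangles with one pendant edge in which $\tl_2$ is arbitrarily small, but $\lambda_2(\tL_X)=1$ for every threshold cut $X$ of a first eigenvector of $\tL$.
\end{ex}

Section \ref{proof section} contains the proofs of Theorem \ref{main} and Corollary \ref{main cor}.
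Section \ref{cycle section} verifies Example \ref{cycles}, and Section \ref{algorithm section} turns the construction into an algorithm.

\section{Proof of Theorem \ref{main}}\label{proof section}

The arguments in \cite{T,L,YY} start from eigenvectors and round them.
Our construction does not use the eigenvectors of $\tL$.
Each vertex holds an interval, the intervals shrink as we pass from small eigenvalues to large ones, and a vertex receives its side when its interval no longer contains $0$.
At each scale we first push the centers of the intervals away from $0$ and then shrink the intervals around their new centers.

The nested intervals are modeled on Schmidt's game for badly approximable numbers \cite{Sch}.
The push comes from an extremal choice, in the spirit of Bang's lemma \cite{B} and of the stability inequality for the Allen--Cahn equation.
The scales are put together by a standard argument from real interpolation \cite{BL}, which we give in full.

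\subsection{Definitions and set-up}

Products, quotients, and inequalities of functions on $V$ are taken pointwise, and sums over $uv$ count each edge once.
The quadratic forms of $\tL$ and $\tL_X$ are
\begin{align*}
\cE(f)&=\sum_{uv\in E}w_{uv}(f(u)+f(v))^2,\\
\cE_X(f)&=\sum_{uv\ \mathrm{cut}}w_{uv}(f(u)+f(v))^2+\sum_{uv\ \mathrm{uncut}}w_{uv}(f(u)^2+f(v)^2).
\end{align*}
Both are at most $2\|f\|^2$, and $\cE\le2\cE_X$.
We will use the L\"owner--Heinz inequality: if $0\preceq M\preceq M'$ and $0<\alpha\le1$, then $M^\alpha\preceq (M')^\alpha$.
Together with the Courant--Fischer theorem, it gives the two lower bounds of Theorem \ref{main} for every cut.
It remains to prove the upper bounds.

At scale $\mu>0$ we measure a function by
$$ N_\mu(f)=\|f\|^2+\cE(f)/\mu \qquad\mbox{and}\qquad N^X_\mu(f)=\|f\|^2+\cE_X(f)/\mu. $$
These are squares of norms, and they are nonincreasing in $\mu$.

For a choice of signs $\sigma:E\to\{1,-1\}$, let
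$$ L_\sigma f(u)=f(u)-\frac1{d(u)}\sum_v w_{uv}\sigma_{uv}f(v). $$
Thus $\sigma\equiv1$ gives $L$, and $\sigma\equiv-1$ gives $\tL$.
Our first lemma collects three standard facts: Kato's inequality, the maximum principle, and the ground state inequality (see \cite{KLW} for background).

\begin{lemma}\label{standard}
Let $\mu>0$ and $f,g,h:V\to\mathbb{R}$.\\
(a) $(L+\mu)|g|\le|(L_\sigma+\mu)g|$ for every $\sigma$.\\
(b) If $(L+\mu)g\ge0$ then $g\ge0$, and if $(L+\mu)g>0$ then $g>0$.\\
(c) If $h>0$, then $\displaystyle\sum_u d(u)f(u)^2\,\frac{(L+\mu)h(u)}{h(u)}\le\mu N_\mu(f)$.
\end{lemma}
\begin{proof}
Part (a) is the triangle inequality.
Part (b) follows from the expansion $(L+\mu)^{-1}=\sum_{i\ge0}(1+\mu)^{-i-1}(D^{-1}A)^i$.
The left side of (c) equals
$$ \mu\|f\|^2+\sum_{uv\in E}w_{uv}\left(f(u)^2+f(v)^2-f(u)^2\frac{h(v)}{h(u)}-f(v)^2\frac{h(u)}{h(v)}\right). $$
By the AM--GM inequality, the expression in parentheses is at most $(|f(u)|-|f(v)|)^2\le(f(u)+f(v))^2$.
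\end{proof}

We say that a pair of functions $(s,\theta)$ is \emph{$\mu$-admissible for $L_\sigma$} if
$$ |(L_\sigma+\mu)s|<(L+\mu)\theta $$
at every vertex.
When no operator is named, we mean $\tL$.
The \emph{slack} of the pair is $q=\theta-|s|$.
By Lemma \ref{standard}(a) and (b), the slack of a $\mu$-admissible pair satisfies
\begin{equation}\label{slack}
(L+\mu)q>0\qquad\mbox{and}\qquad 0<q\le\theta .
\end{equation}

The pair assigns to each vertex $u$ the closed interval with center $s(u)$ and length $\theta(u)$.
A vertex is \emph{decided} if its interval does not contain $0$, that is, if $|s(u)|>\theta(u)/2$.
A pair $(s',\theta')$ \emph{refines} $(s,\theta)$ if each new interval lies inside the old one, that is, if $|s'-s|\le(\theta-\theta')/2$.

\subsection{Deciding most of the vertices at one scale}

Let $\clip(x)$ be the point of $[-1,1]$ nearest to $x$.
The next lemma shows that the ratio $s/\theta$ of an admissible pair does not cross a thin strip around $0$ too quickly.
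The bound does not depend on how the pair was produced, which is why errors do not accumulate from one scale to the next.
The factor $1/t$, rather than $1/t^2$, is what allows every $\alpha<1/2$.

\begin{lemma}\label{strip}
Let $(s,\theta)$ be $\mu$-admissible for $L_\sigma$, let $t>0$, and let $\xi=\clip(s/(t\theta))$.
Then for every $f$,
$$ \sum_{uv\in E}w_{uv}\,|f(u)f(v)|\,(\xi(u)-\sigma_{uv}\xi(v))^2\le\frac{\mu}{t}N_\mu(f). $$
\end{lemma}
\begin{proof}
For a vertex $v$ and $x\in[-1,1]$, put
$$ H_v(x)=(1+tx^2/2)\,\theta(v)-x\,s(v). $$
This is positive by (\ref{slack}).
It is a quadratic with second derivative $t\theta(v)$, and its minimum over $[-1,1]$ is attained at $\xi(v)$.
So $h(v)=H_v(\xi(v))$ satisfies $0<h(v)\le H_v(0)=\theta(v)$ and
$$ H_v(x)-h(v)\ge\frac t2\,\theta(v)(x-\xi(v))^2\qquad\mbox{for }x\in[-1,1]. $$
Fix $u$ and let $x=\xi(u)$.
Admissibility gives
\begin{multline*}
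(1+\mu)h(u)-\frac1{d(u)}\sum_v w_{uv}H_v(\sigma_{uv}x)\\
=(1+tx^2/2)\,(L+\mu)\theta(u)-x\,(L_\sigma+\mu)s(u)\ge0 .
\end{multline*}
Therefore
\begin{align*}
d(u)\,(L+\mu)h(u)&\ge\sum_v w_{uv}\big(H_v(\sigma_{uv}x)-h(v)\big)\\
&\ge\frac t2\sum_v w_{uv}\,\theta(v)\,(\xi(u)-\sigma_{uv}\xi(v))^2 .
\end{align*}
Insert this into Lemma \ref{standard}(c) and use $h\le\theta$ to obtain
$$ \frac t2\sum_{uv\in E}w_{uv}\left(f(u)^2\frac{\theta(v)}{\theta(u)}+f(v)^2\frac{\theta(u)}{\theta(v)}\right)(\xi(u)-\sigma_{uv}\xi(v))^2\le\mu N_\mu(f). $$
The first expression in parentheses is at least $2|f(u)f(v)|$.
\end{proof}

Next we push the centers away from $0$.
One push has to work for all functions $f$ at once.
We get this from the second-order condition at a minimum, which is an inequality between quadratic forms.

\begin{lemma}\label{push}
Let $(s,\theta)$ be $\mu$-admissible with slack $q$, and let $0<\kappa\le1/4$.
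There is a function $\psi$ with $|(\tL+2\mu)\psi|\le\mu q/4$ such that the set $Z=\{u:|s(u)+\psi(u)|\le\kappa\theta(u)\}$ satisfies
$$ \|\one_Zf\|^2\le144\,\kappa\,N_\mu(f)\qquad\mbox{for every }f. $$
\end{lemma}
\begin{proof}
For $y:V\to\mathbb{R}$, let $r_y=\sqrt{(s+y)^2+\kappa^2\theta^2}$ and
\begin{equation}\label{functional}
\cF(y)=\frac12\langle y,(\tL+2\mu)y\rangle-\frac\mu4\langle q,r_y\rangle .
\end{equation}
The gradient and Hessian with respect to our inner product are
$$ \nabla\cF(y)=(\tL+2\mu)y-\frac{\mu q\,(s+y)}{4r_y},\qquad \nabla^2\cF(y)=\tL+2\mu-\frac{\mu q\,\kappa^2\theta^2}{4r_y^3}, $$
where the last term acts by multiplication.
The first term of $\cF$ is positive definite and the second grows at most linearly, so $\cF$ has a minimum.
In particular there is a $y$ with
\begin{equation}\label{near min}
\max_u|\nabla\cF(y)(u)|\le\mu\kappa\min_u\theta(u)\qquad\mbox{and}\qquad\nabla^2\cF(y)\succeq-\mu I .
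\end{equation}
We use nothing about $y$ except (\ref{near min}), which will matter in Section \ref{algorithm section}.
Put
$$ \psi=y-(\tL+2\mu)^{-1}\nabla\cF(y). $$
Then $(\tL+2\mu)\psi=\mu q(s+y)/(4r_y)$, which is at most $\mu q/4$ in absolute value.
By Lemma \ref{standard}(a), (\ref{slack}), and (\ref{near min}),
$$ (L+2\mu)|\psi|\le\frac{\mu q}4\le(L+2\mu)\frac q4\qquad\mbox{and}\qquad(L+2\mu)|\psi-y|\le\mu\kappa\min_u\theta(u). $$
Since $L$ annihilates constants, Lemma \ref{standard}(b) gives $|\psi|\le q/4$ and $|\psi-y|\le\kappa\theta/2$.

On $Z$ we have $|s|\le\kappa\theta+q/4\le\theta/2$, and so $q\ge\theta/2$.
On $Z$ we also have $|s+y|\le3\kappa\theta/2$, and so $r_y^3\le(13/4)^{3/2}\kappa^3\theta^3\le6\kappa^3\theta^3$.
Hence the function $\mu q\kappa^2\theta^2/(4r_y^3)$, which is positive everywhere, is at least $\mu/(48\kappa)$ on $Z$.
The second half of (\ref{near min}) now gives
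$$ \frac{\mu}{48\kappa}\|\one_Zf\|^2\le\cE(f)+3\mu\|f\|^2\le3\mu N_\mu(f), $$
as required.
\end{proof}

We can now carry out one round of the construction.

\begin{lemma}\label{round}
Let $0<\epsilon\le1/12$, let $\mu'=\mu/\epsilon^2$, and let $(s,\theta)$ be $\mu$-admissible.
There are a $\mu'$-admissible pair $(s',\theta')$ that refines $(s,\theta)$ and a function $\zeta:V\to[0,1]$ such that $\zeta=1$ at every vertex not decided by $(s',\theta')$, and
$$ N_{\mu'}(\zeta f)\le500\,\epsilon\,N_\mu(f)\qquad\mbox{for every }f. $$
\end{lemma}
\begin{proof}
We first move the centers.
Let $q$ be the slack of $(s,\theta)$, take $\psi$ and $Z$ from Lemma \ref{push} with $\kappa=3\epsilon$, and put
$$ s'=s+\psi,\qquad\bar\theta=\theta-\frac\mu2(L+2\mu)^{-1}q . $$
We have $(L+2\mu)|\psi|\le\mu q/4$, so $|\psi|\le(\theta-\bar\theta)/2$.
Thus $(s',\bar\theta)$ refines $(s,\theta)$.
It is $2\mu$-admissible, because
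\begin{equation}\label{first move}
(L+2\mu)\bar\theta=(L+\mu)\theta+\mu|s|+\frac{\mu q}2>|(\tL+\mu)s+\mu s+(\tL+2\mu)\psi| .
\end{equation}
Let $\bar q=\bar\theta-|s'|$ be its slack.

We next shrink the intervals.
Put
$$ p=(\mu'-2\mu)(L+\mu')^{-1}\bar q,\qquad\theta'=\bar\theta-p . $$
Since $p>0$, the pair $(s',\theta')$ refines $(s,\theta)$.
It is $\mu'$-admissible, because
\begin{equation}\label{second move}
(L+\mu')\theta'=(L+2\mu)\bar\theta+(\mu'-2\mu)|s'|>|(\tL+\mu')s'| .
\end{equation}
Its slack $q'=\bar q-p$ is therefore positive, and the definition of $p$ can be rewritten as
\begin{equation}\label{p eq}
(L+2\mu)p=(\mu'-2\mu)q'>0 .
\end{equation}

To define $\zeta$, let $\Theta=\bar\theta+\bar q+p$, so that $p\le\Theta\le3\theta$.
The operator $L+2\mu$ sends each of $\bar\theta$, $\bar q$, and $p$ to a positive function.
It follows that $(s',\Theta)$ is $2\mu$-admissible for $\tL$, and that $(q',\Theta)$ is $2\mu$-admissible for $L$.
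Put
$$ \xi=\clip\Big(\frac{s'}{\epsilon\Theta}\Big),\qquad\eta=\clip\Big(\frac{q'}{\epsilon\Theta}\Big),\qquad\zeta=\min\{1,\ 1-|\xi|+\eta\}. $$
Then $0\le\zeta\le1$.
At an undecided vertex we have $|s'|\le q'$, so $|\xi|\le\eta$ and $\zeta=1$.

Fix $f$, and write $N=N_\mu(f)\ge N_{2\mu}(f)$.
Outside $Z$ we have $|\xi|=1$, so $\zeta^2\le\zeta\le\one_Z+q'/(\epsilon p)$.
By (\ref{p eq}) and Lemma \ref{standard}(c) with $h=p$,
$$ \sum_ud(u)f(u)^2\,\frac{q'(u)}{p(u)}\le\frac{2\mu N}{\mu'-2\mu}\le4\epsilon^2N . $$
Together with Lemma \ref{push}, this gives $\|\zeta f\|^2\le432\epsilon N+4\epsilon N$.

On each edge we have $|\zeta(u)-\zeta(v)|\le|\xi(u)+\xi(v)|+|\eta(u)-\eta(v)|$.
Two applications of Lemma \ref{strip}, at scale $2\mu$ and with $t=\epsilon$, give
$$ \sum_{uv\in E}w_{uv}\,|f(u)f(v)|\,(\zeta(u)-\zeta(v))^2\le\frac{8\mu N}\epsilon . $$
Name the ends of each edge so that $|f(v)|\le|f(u)|$, and write
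$$ \zeta(u)f(u)+\zeta(v)f(v)=\zeta(u)(f(u)+f(v))+(\zeta(v)-\zeta(u))f(v). $$
Squaring and summing, we get $\cE(\zeta f)\le2\cE(f)+16\mu N/\epsilon\le18\mu N/\epsilon=18\epsilon\mu'N$.
In total, $N_{\mu'}(\zeta f)\le454\epsilon N$.
\end{proof}

\subsection{The main result}

Repeating Lemma \ref{round} produces the cut.
At every scale, a function splits into a part that the cut treats well and a small remainder that is passed to the next scale.

\begin{theorem}\label{all scales}
Let $G$ be connected and not bipartite, let $0<\epsilon\le1/8000$, and let $0<\mu_0\le\tl_1$.
Put $\mu_j=\epsilon^{-2j}\mu_0$ for all integers $j$, and let $J$ be the least index with $\mu_J\ge2$.
There are a cut $X$ and functions $\zeta_0,\ldots,\zeta_J:V\to[0,1]$, with $\zeta_J=0$, such that for $0\le j\le J$ and every $f$,
\begin{align}
N_{\mu_{j+1}}(\zeta_jf)&\le500\,\epsilon\,N_{\mu_j}(f),\label{remainder}\\
N^X_{\mu_{j+1}}((1-\zeta_j)f)&\le4\,N_{\mu_j}(f).\label{good part}
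\end{align}
\end{theorem}
\begin{proof}
The constant pair $(s_0,\theta_0)=(0,1)$ is $\mu_0$-admissible.
For $0\le j<J$, apply Lemma \ref{round} to $(s_j,\theta_j)$ to obtain $(s_{j+1},\theta_{j+1})$ and $\zeta_j$.
Put $X=\{u:s_J(u)>0\}$ and $\zeta_J=0$.
Then (\ref{remainder}) holds for every $j$.
For $j=J$, (\ref{good part}) follows from $\cE_X(f)\le2\|f\|^2$.

Let $j<J$, and write $\mu=\mu_{j+1}$ and $g=(1-\zeta_j)f$.
Since $500\epsilon\le1/16$, the triangle inequality and (\ref{remainder}) give $N_\mu(g)\le(5/4)^2N_{\mu_j}(f)$.

If $g(u)\ne0$, then $u$ is decided by $(s_{j+1},\theta_{j+1})$.
The intervals are nested, so $s_J(u)$ has the same sign as $s_{j+1}(u)$.
Hence, on the support of $g$, the function $\xi=\clip(2s_{j+1}/\theta_{j+1})$ equals $1$ inside $X$ and $-1$ outside $X$.
An uncut edge with $g(u)g(v)\neq0$ therefore has $(\xi(u)+\xi(v))^2=4$.
By Lemma \ref{strip} with $t=1/2$,
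$$ \cE_X(g)-\cE(g)\le2\sum_{uv\ \mathrm{uncut}}w_{uv}|g(u)g(v)|\le\mu N_\mu(g). $$
So $N^X_\mu(g)\le2N_\mu(g)\le4N_{\mu_j}(f)$.
\end{proof}

For the rest of the section we fix $0<\alpha<1/2$ and a number $\epsilon>0$ with
\begin{equation}\label{eps}
500\,\epsilon^{1-2\alpha}\le1/16 .
\end{equation}
This forces $\epsilon\le1/8000$.
We choose $X$ separately on each component of $G$.
On a bipartite component we take one of the two color classes, so that $\tL_X$ and $\tL$ agree there.
On any other component $\tl_1$ is positive, and we take the cut from Theorem \ref{all scales}.

\subsection{Proof of Theorem \ref{main}.A}

Both matrices are block diagonal over the components, so we may assume that $G$ is connected and not bipartite.
Write $f=\sum_{j=0}^Jf_j$, where $f_j$ is the projection of $f$ onto the eigenvectors of $\tL$ with eigenvalues in $(\mu_{j-1},\mu_j]$.
Then
$$ N_{\mu_j}(f_j)\le2\|f_j\|^2\qquad\mbox{and}\qquad\sum_j\mu_{j-1}^\alpha\|f_j\|^2\le\langle f,\tL^\alpha f\rangle . $$
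For $j\le i\le J$, put
$$ g_{ij}=(1-\zeta_i)\,\zeta_{i-1}\cdots\zeta_j\,f_j, $$
where $g_{jj}=(1-\zeta_j)f_j$.
Since $\zeta_J=0$, the sum $\sum_{i=j}^Jg_{ij}$ telescopes to $f_j$.
Using (\ref{good part}) once and (\ref{remainder}) $i-j$ times gives $N^X_{\mu_{i+1}}(g_{ij})\le8(500\epsilon)^{i-j}\|f_j\|^2$.
We have $\mu_{i+1}=\epsilon^{-4}\epsilon^{-2(i-j)}\mu_{j-1}$, so (\ref{eps}) yields
$$ \mu_{i+1}^\alpha N^X_{\mu_{i+1}}(g_{ij})\le8\,\epsilon^{-4\alpha}\,16^{-(i-j)}\,\mu_{j-1}^\alpha\|f_j\|^2 . $$
Let $g_i=\sum_{j\le i}g_{ij}$, so that $f=\sum_ig_i$.
Take square roots, apply the triangle inequality, and use that convolution with $(4^{-m})_{m\ge0}$ has norm at most $4/3$ on $\ell^2$.
This gives
\begin{equation}\label{pieces}
\sum_i\mu_{i+1}^\alpha N^X_{\mu_{i+1}}(g_i)\le15\,\epsilon^{-4\alpha}\langle f,\tL^\alpha f\rangle .
\end{equation}

Now let $e$ be a unit eigenvector of $\tL_X$ with eigenvalue $\lambda$, which is positive because $\tL\preceq2\tL_X$.
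Put $t_i=\lambda/\mu_{i+1}$.
By the Cauchy--Schwarz inequality,
$$ \lambda^\alpha\langle f,e\rangle^2\le\left(\sum_i\frac{t_i^\alpha}{1+t_i}\right)\left(\sum_i\mu_{i+1}^\alpha(1+t_i)\langle g_i,e\rangle^2\right). $$
The $t_i$ form a geometric progression with ratio $\epsilon^2$, and $t^\alpha/(1+t)\le\min\{t^\alpha,t^{-\alpha}\}$.
So the first factor is at most $2/(1-\epsilon^{2\alpha})$.
The second factor, summed over an orthonormal eigenbasis of $\tL_X$, is the left side of (\ref{pieces}).
We conclude that
\begin{equation}\label{constant}
\langle f,\tL_X^\alpha f\rangle\le\frac{30\,\epsilon^{-4\alpha}}{1-\epsilon^{2\alpha}}\,\langle f,\tL^\alpha f\rangle ,
\end{equation}
which is the upper bound in (A).
\qed

\subsection{Proof of Theorem \ref{main}.B}\label{sub B}

Taking powers does not commute with taking principal submatrices, so we argue directly from Theorem \ref{all scales}.

\begin{lemma}\label{cutoff}
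For each $\lambda>0$ there is a function $\chi:V\to[0,1]$ such that every $f$ with $\cE(f)\le\lambda\|f\|^2$ satisfies
$$ \|(1-\chi)f\|^2\le\tfrac18\|f\|^2\qquad\mbox{and}\qquad\cE_X(\chi f)\le8\epsilon^{-4}\lambda\|f\|^2 . $$
\end{lemma}
\begin{proof}
It is enough to arrange that $\|(1-\chi)f\|^2\le N_\lambda(f)/16$ and $\cE_X(\chi f)\le4\epsilon^{-4}\lambda N_\lambda(f)$ for all $f$.
These inequalities add over components, so we may assume that $G$ is connected.
If $G$ is bipartite or $\lambda>\mu_J$, take $\chi=1$.
If $\lambda\le\mu_{-1}$, take $\chi=0$, and note that $\|f\|^2\le\cE(f)/\mu_0\le\epsilon^2N_\lambda(f)$.
Otherwise $\mu_{j-1}<\lambda\le\mu_j$ for some $0\le j\le J$.
Then $\chi=1-\zeta_j$ works by (\ref{remainder}) and (\ref{good part}), because $N_{\mu_j}\le N_\lambda$ and $\mu_{j+1}\le\epsilon^{-4}\lambda$.
\end{proof}

Fix $U$ and $k$, and let $\lambda>\lambda_k(\tL[U])$.
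There is a $k$-dimensional space of functions that are supported in $U$ and satisfy $\cE(f)\le\lambda\|f\|^2$.
For $f$ in this space, Lemma \ref{cutoff} gives $\|\chi f\|\ge\|f\|/2$.
So the functions $\chi f$ also form a $k$-dimensional space supported in $U$, and they satisfy $\cE_X(\chi f)\le32\epsilon^{-4}\lambda\|\chi f\|^2$.
By the Courant--Fischer theorem, $\lambda_k(\tL_X[U])\le32\epsilon^{-4}\lambda$.
Letting $\lambda$ decrease to $\lambda_k(\tL[U])$ finishes the proof.
\qed

\bigskip

For a graph with signs $\sigma$, replace $\tL$ by $L_\sigma$, and replace each sum $f(u)+f(v)$ across an edge by $f(u)-\sigma_{uv}f(v)$.
An edge then counts as ``uncut'' if it is a positive edge between the sides or a negative edge within a side, and balanced components take the place of bipartite ones.
The proof is otherwise unchanged.
So every signed graph has a balanced spanning subgraph for which the conclusions of Theorem \ref{main} hold.

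\subsection{Proof of Corollary \ref{main cor}}

We use the cut constructed above with $\alpha=1/4$.

For (A), form a graph on $V\cup\{z\}$ by identifying all the new leaves of $G_X$ with one new vertex $z$, adding the weights of parallel edges, and placing a loop of weight $M$ at $z$.
As $M\to\infty$, the symmetric normalized Laplacian of this graph tends to the direct sum of $I-D^{-1/2}A_XD^{-1/2}$ and the $1\times1$ zero matrix.
Its $(k+1)$-st eigenvalue therefore tends to $\lambda_k(\tL_X)\le C_{1/4}\tl_k$.
Apply Theorem \ref{Li thm} with $k+1$ sets, and keep $k$ sets that avoid $z$.
By (\ref{bicluster}), the conductance of such a set $T$ is $\tilde\phi_G(T\cap X,T-X)$, whatever the value of $M$.
There are only finitely many families of sets, so letting $M\to\infty$ proves (A).

For (B), let $R=S\cup S'$ and $f=\one_S-\one_{S'}$.
Then $\|f\|^2=\vol(R)$ and $\cE(f)\le2\tilde\phi_G(S,S')\vol(R)$.
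Take $\lambda>2\tilde\phi_G(S,S')$, take $\chi$ from Lemma \ref{cutoff}, and put $g=|\chi f|$ and $T_t=\{u:g(u)>t\}\subseteq R$.
For $0<t\le1/2$ we have
$$ \vol(R-T_t)\le4\|(1-\chi)f\|^2\le\vol(R)/2 . $$
Let $b(t)$ be the weight of the edges of $G_X$ that leave $T_t$.
The edges of $G$ that meet $R$ have total weight at most $\vol(R)$, so the Cauchy--Schwarz inequality gives
\begin{align*}
\int_0^1b(t)\,dt&=\sum_{uv\ \mathrm{cut}}w_{uv}|g(u)-g(v)|+\sum_{uv\ \mathrm{uncut}}w_{uv}(g(u)+g(v))\\
&\le\sqrt{2\cE_X(\chi f)\,\vol(R)}\ \le\ 4\epsilon^{-2}\sqrt\lambda\,\vol(R).
\end{align*}
Hence some $t\in(0,1/2]$ has $\phi_{G_X}(T_t)\le16\epsilon^{-2}\sqrt\lambda$.
Now use (\ref{bicluster}) and let $\lambda$ decrease to $2\tilde\phi_G(S,S')$; again there are only finitely many sets.
\qed

\section{Odd Cycles}\label{cycle section}

This section verifies the three parts of Example \ref{cycles}.
Every cut of an odd cycle leaves some edge uncut.
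The first part measures the damage that this edge must do, and the other two show that natural rules put it in the wrong place.

\subsection{The exponent $1/2$}

Number the vertices of the cycle $1,\ldots,n$ so that $X$ leaves the edge between $n$ and $1$ uncut.
Let $Y$ be the set of odd vertices, which cuts all of the other edges.
Comparing edge by edge shows that $\cE_Y\le2\cE_X$, and so $\tL_Y^{1/2}\preceq\sqrt2\,\tL_X^{1/2}$.

Put $g(i)=1-2i/(n+1)$ and $f(i)=(-1)^ig(i)$.
Then $f(n)+f(1)=0$, so $\cE(f)\le4/n$.
Also $\|f\|^2\le2n$, and therefore
$$ \langle f,\tL^{1/2}f\rangle\le\|f\|\sqrt{\cE(f)}\le\sqrt8 . $$

On the other hand, $\langle f,\tL_Y^{1/2}f\rangle=2g^TQ^{1/2}g$, where $Q$ is the $n\times n$ tridiagonal matrix with $1$ on the diagonal and $-1/2$ beside it.
Let $t_k=k\pi/(2n+2)$.
The eigenvalues of $Q$ are $2\sin^2t_k$ for $1\le k\le n$, with Euclidean unit eigenvectors $e_k(i)=\sqrt{2/(n+1)}\,\sin(2it_k)$.
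Since $Qg=(\frac12,0,\ldots,0,-\frac12)^T$, we have $e_k^Tg=\sqrt{2/(n+1)}\,\cot t_k$ for even $k$.
Hence
$$ g^TQ^{1/2}g\ge\sum_{\substack{k\ \mathrm{even}\\ k\le n/2}}\frac{2\sqrt2}{n+1}\cdot\frac{\cos^2t_k}{\sin t_k}\ge\sum_{\substack{k\ \mathrm{even}\\ k\le n/2}}\frac{2\sqrt2}{\pi k}=\Omega(\log n). $$
This proves Example \ref{cycles}.A.
By the L\"owner--Heinz inequality, Theorem \ref{main}.A also fails for every $\alpha>1/2$.

For unweighted graphs, the nonzero eigenvalues of $\tL$ are at least $n^{-3}$ (see Section \ref{sub time}).
So (\ref{constant}), with $1-2\alpha$ of order $1/\sqrt{\log n}$, gives a cut with $\tL_X^{1/2}\preceq e^{O(\sqrt{\log n})}\tL^{1/2}$.
We do not know whether a power of $\log n$ is always enough.

\subsection{Maximum cuts}

Let $\ell\ge5$ be odd and let $0<a<1$.
Take a cycle $v_0v_1\cdots v_{\ell-1}$ in which the two edges at $v_0$ have weight $a$ and the others have weight $1$.
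Attach a pendant edge $v_0z$ of weight $\ell^2$, and let $P$ be the path $v_1\cdots v_{\ell-1}$.

The function with $f(v_i)=(-1)^i(1-2i/\ell)$ and $f(z)=-1$ has $\cE(f)\le4/\ell$ and $\|f\|^2\ge2\ell^2$.
So $\tl_1\le2/\ell^3$.

Suppose that $X$ cuts every edge of $P$.
Then one of the cycle edges at $v_0$ is uncut, and by symmetry we may assume that it is $v_0v_1$.
Let $g$ satisfy $\cE_X(g)\le1$.
The uncut edge forces $|g(v_0)|,|g(v_1)|\le a^{-1/2}$.
Every edge contributes at least $w_{uv}(|g(u)|-|g(v)|)^2$ to $\cE_X(g)$, so $|g(z)|\le2a^{-1/2}$ and $|g(v_i)|\le a^{-1/2}+\sqrt\ell$.
Thus
$$ \|g\|^2\le\frac{\ell^2+2}a+\frac{4\ell^2}a+2\ell\Big(\frac2a+2\ell\Big)\le\frac{10\ell^2}a , $$
and we conclude that
\begin{equation}\label{bad cut}
\lambda_1(\tL_X)\ge\frac a{10\ell^2}\ge\frac{a\ell}{20}\,\tl_1 .
\end{equation}

A maximum cut leaves a single edge uncut, and that edge has weight $a$.
So (\ref{bad cut}) with $a=1/2$ proves the first claim of Example \ref{cycles}.B.

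For the second claim, fix $C$ and take $a=21C/\ell$ with $\ell$ large.
By (\ref{bad cut}), a cut with $\lambda_1(\tL_X)\le C\tl_1$ leaves an edge of $P$ uncut.
Then every nonempty $T\subseteq V(P)$ either contains that edge or has an edge of $P$ leaving it.
So $\tilde\phi_G(T\cap X,T-X)\ge1/(2\ell)$.
However, the two color classes of $P$ form a bipartite community whose bipartite conductance is at most $a/(\ell-2)=O(C/\ell^2)$.

\subsection{Eigenvector cuts}

Let $M>1$.
Take a triangle $v_0v_1v_2$ in which $v_1v_2$ has weight $M$ and the other two edges have weight $1$, and attach a pendant edge $v_0z$ of weight $M^2$.
The function $\one_{v_1}-\one_{v_2}$ is an eigenvector of $\tL$ with eigenvalue $1/(M+1)$.
The function $\one_{v_0}-\one_z$ has the smaller Rayleigh quotient $1/(M^2+1)$.
So $\tl_2\le1/(M+1)$, and every first eigenvector is orthogonal to $\one_{v_1}-\one_{v_2}$.

Such an eigenvector takes the same value at $v_1$ and $v_2$, so its threshold cuts leave $v_1v_2$ uncut.
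The cut edges then form a star, and $D^{-1}A_X$ has at most one negative and at most one positive eigenvalue.
As there are four vertices, $\lambda_2(\tL_X)=1$.
This proves Example \ref{cycles}.C.

\section{Computing the Cut}\label{algorithm section}

\subsection{An algorithm}

The only step of Section \ref{proof section} that is not given by a formula is the choice of $y$ in Lemma \ref{push}.
The functional $\cF$ is not convex, but (\ref{near min}) asks only for an approximate local minimum.
Such points can be found by standard descent methods (compare \cite{NP}).
We have not optimized the constants or run experiments, so the claim in this section is a theoretical one.

Suppose that the weights are integers between $1$ and $W$.
As before, it is enough to treat a connected graph that is not bipartite.

\bigskip

\noindent\textbf{Pseudo-Code:} Inputs: $G$ and a rational $\epsilon$ satisfying (\ref{eps}). Output: $X$.
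\begin{enumerate}
	\item Set $\mu=\mu_0=1/(n^3W)$, $s=0$, $\theta=1$, and $B=10/(\epsilon\mu_0)^2$.
	\item While $\mu<2$:
	\begin{enumerate}
		\item Set $q=\theta-|s|$ and $y=0$. Define $\cF$ by (\ref{functional}) with $\kappa=3\epsilon$.
		\item While the first half of (\ref{near min}) fails, replace $y$ by $y-\nabla\cF(y)/B$.
		\item Find a unit vector $e$ such that $\langle e,\nabla^2\cF(y)e\rangle$ is within $\mu/2$ of the least eigenvalue of $\nabla^2\cF(y)$, and choose its sign so that $\langle e,\nabla\cF(y)\rangle\le0$.
		If $\langle e,\nabla^2\cF(y)e\rangle\le-\mu/2$, replace $y$ by $y+\mu e/(2B)$ and return to (b).
		\item Set $s'=s+y-(\tL+2\mu)^{-1}\nabla\cF(y)$ and $\bar\theta=\theta-\frac\mu2(L+2\mu)^{-1}q$.
		\item Set $\mu'=\mu/\epsilon^2$ and $\theta'=\bar\theta-(\mu'-2\mu)(L+\mu')^{-1}(\bar\theta-|s'|)$.
		\item Replace $(\mu,s,\theta)$ by $(\mu',s',\theta')$.
	\end{enumerate}
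	\item Return $X=\{u:s(u)>0\}$.
\end{enumerate}

\subsection{Running time}\label{sub time}

\begin{theorem}
For fixed $\alpha$ and $\epsilon$, the algorithm returns a cut that satisfies Theorem \ref{main}.
The number of arithmetic operations, comparisons, and square roots that it uses is polynomial in $n$ and $W$.
\end{theorem}
\begin{proof}
We first check that $\mu_0\le\tl_1$.
Suppose that $\max_v|f(v)|=|f(u)|=1$.
A breadth-first search from $u$ gives an odd closed walk through $u$ that has length less than $2n$ and uses each edge at most twice.
The alternating sum of the terms $f(v)+f(v')$ along this walk is $2f(u)$.
By the Cauchy--Schwarz inequality, $4\le2n\cdot2\cE(f)$.
Since $\|f\|^2\le n^2W$, we get $\tl_1\ge1/(n^3W)$.

Step (d) is reached only when (\ref{near min}) holds.
So each pass through Step 2 is an application of Lemma \ref{round}, and the output is the cut of Theorem \ref{all scales}.
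There are $O(\log(nW))$ passes.

Consider one pass.
Refinement keeps $\theta\le1$.
By the equalities in (\ref{first move}) and (\ref{second move}), the function $(L+\mu)\theta$ never decreases from one pass to the next, so it is at least $\mu_0$.
Lemma \ref{standard}(b) then gives $\theta\ge\mu_0/\mu\ge\mu_0/2$, and hence $\kappa\theta\ge\epsilon\mu_0$.
The second and third derivatives of $x\mapsto\sqrt{x^2+c^2}$ are bounded by $1/c$ and $3/c^2$, and all degrees are at least $1$.
It follows that $B$ bounds both the norm of $\nabla^2\cF$ and its Lipschitz constant.

By Taylor's theorem, each move in (b) lowers $\cF$ by at least $(\epsilon\mu_0^2)^2/(2B)$, and each move in (c) lowers it by at least $\mu_0^3/(24B^2)$.
On the other hand,
$$ \cF(y)-\cF(0)\ge\sum_ud(u)\Big(\mu y(u)^2-\frac\mu4|y(u)|\Big)\ge-\frac{\mu\vol(V)}{64}\ge-n^2W . $$
So the number of moves is polynomial.
The vector $e$ in (c) is found by running polynomially many steps of the power method on $BI-\nabla^2\cF(y)$ from each coordinate vector and keeping the best result.
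The remaining steps are solutions of linear systems.
\end{proof}

\end{document}
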